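# Inapproximability of Community-Level Influence Maximization: A Short Proof from Vertex Cover

Claude

*Autonomous unpublished manuscript*

***Abstract*—Influence Maximization at the Community level (IMC) asks for $k$ seeds that push as many of $r$ disjoint communities as possible to their activation thresholds. Nguyen, Zhou and Thai proved that, under the exponential time hypothesis (ETH), IMC has no polynomial-time approximation within $O(r^{1/(2(\log\log r)^c)})$. Their proof rests on the hardness of Densest $k$-Subgraph, and through it on a nearly linear PCP. We prove a stronger statement by one direct reduction from Vertex Cover: unless P = NP, no ratio below $r$ is achievable for any $r\ge2$. The thresholds in this reduction grow with the input but never exceed $k$, and for such instances the ratio $r$ is optimal. The earlier reduction also covers the special case in which every threshold is 2. For that case we give a separate short proof of the earlier bound, under ETH, which uses Dinur's PCP theorem but no hardness result for Densest $k$-Subgraph.**

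***Index Terms*—Influence Maximization; Hardness of Approximation; Vertex Cover; Densest $k$-Subgraph**

## I. Introduction

In many uses of a social network, an adoption pays off only when enough members of one group adopt together. Nguyen, Zhou and Thai [1] modeled this by the IMC problem, a variant of Influence Maximization [2] in which benefit is collected from communities rather than from single users. Their main hardness theorem says that, under ETH, IMC cannot be approximated within an almost polynomial function of the number $r$ of communities.

The reduction in [1] is short, but it starts from Manurangsi's theorem on Densest $k$-Subgraph (DkS) [3]. That theorem needs the sparsification lemma, Dinur's PCP theorem, a subexponential reduction and a count of bicliques. The hypothesis has also become a concern, since preprints from 2026 refute ETH [4], [5] (see also [6]). A refutation makes the theorem vacuously true and says nothing about IMC. We make no use of these preprints.

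The contributions of this paper are:

- We prove the hardness theorem of [1] from the NP-completeness of Vertex Cover alone. The hypothesis weakens from ETH to P ≠ NP, and the excluded ratio rises to every value below $r$. The instances have thresholds that are unbounded but at most $k$.
- We treat separately the case in which all thresholds equal 2, which the proof in [1] covers although its statement does not mention it. We recover the ETH bound for this case from Dinur's PCP theorem with two short lemmas. We do not claim NP-hardness of that ratio for threshold 2.

**Related work.** Kempe et al. [2] showed that influence maximization under general threshold rules is NP-hard to approximate within $n^{1-\epsilon}$. They used a Set Cover instance whose reward is released only when every element is covered. Shan et al. [7] reused this idea for cumulative activation, and it is also the starting point of our reduction. What we add is a padding by matchings, which keeps the thresholds within the budget and gives the exact gap of $r$ against 1. Zhu et al. [8] studied a closely related group model, and Pham et al. [9] proved logarithmic hardness for a minimum-cost version.

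For threshold 2, the conclusion already follows from [1] and [3]. Our argument keeps Manurangsi's plan of counting bicliques among partial assignments, on a variant of his graph that he mentions in [3, footnote 6]. The simplification lies in Lemma 1. There, one coin-tossing experiment replaces the three-case analysis and the auxiliary probability estimate of [3, Lemma 9 and Proposition 10].

**Organization.** Section II defines IMC and states the theorem. Section III contains its complete proof. Section IV, which Section III does not depend on, handles threshold 2. Section V concludes.

## II. Models and Problem Definition

### A. Propagation Model and Problem Definition

A network is a directed graph $G=(V,E,w)$ with edge weights in $[0,1]$. In the Independent Cascade model, each edge $e$ is live independently with probability $w_e$. The active nodes are those reachable from the seed set $S$ along live edges, including $S$ itself.

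We are also given disjoint communities $C_1,\dots,C_r\subseteq V$. Community $C_i$ has a threshold $h_i$ and a benefit $b_i$, and it is *influenced* if at least $h_i$ of its nodes are active. Let $f(S)$ be the expected total benefit of the influenced communities.

**Definition 1.** (IMC [1]) *Given the network, the communities and a budget $k$, find a set $S$ of $k$ nodes that maximizes $f(S)$.*

We write OPT for the maximum. An algorithm has ratio $\rho$ if it always returns $S$ with $f(S)\ge \mathrm{OPT}/\rho$. Since $f$ is monotone, we may allow sets of fewer than $k$ seeds.

The rule "at least $h_i$" is the one used in the proofs of [1]. For the rule "more than $h_i$", lower each threshold below by one. The communities need not cover $V$. If a partition is wanted, the remaining nodes can form one extra community of benefit 0.

We call an instance *plain* if all edge weights and all benefits equal 1. In a plain instance, $f(S)$ is the number of influenced communities and is computed by a graph search. Logarithms are to base 2.

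### B. The Inapproximability Theorem

The following is Theorem 1 of [1].

**Theorem 1.** *Under ETH, there is a constant $c>0$ such that IMC has no polynomial-time algorithm with ratio $O(r^{1/(2(\log\log r)^c)})$.*

We will show that it holds for every $c>0$, assuming only P ≠ NP.

## III. A Reduction from Vertex Cover

The idea is to let each community test almost all edges of a graph, so that any two communities together test all of them.

**Theorem 2.** *For every $r\ge2$, it is NP-hard to distinguish $\mathrm{OPT}=r$ from $\mathrm{OPT}=1$ on plain IMC instances with $r$ communities and all thresholds at most $k$.*

*Proof.* Vertex Cover is NP-complete [10]: given a graph $F$ with $m\ge1$ edges and an integer $0\le q\le|V(F)|$, decide whether some set of at most $q$ vertices meets every edge.

Let $H$ be the disjoint union of $F$ and $r$ matchings $M_1,\dots,M_r$, each with $m$ edges, and put $k=q+rm$. Each matching edge costs one vertex. Hence $H$ has a vertex cover of size at most $k$ iff $F$ has one of size at most $q$.

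We build a plain instance with budget $k$. Its nodes are the vertices of $H$ together with the members of the communities

$$C_i=\{(i,e): e\in E(H)\setminus M_i\},\qquad i=1,\dots,r.$$

Each node $(i,e)$ receives an edge from each of the two endpoints of $e$, and there are no other edges. We set $h_i=|C_i|=rm\le k$. Seeding all of $C_1$ shows that $\mathrm{OPT}\ge1$. We now make two observations.

- If $H$ has a vertex cover of size at most $k$, then seeding it activates every node $(i,e)$. So $\mathrm{OPT}=r$.
- Suppose that $k$ seeds influence two communities $C_i$ and $C_j$ with $i\ne j$. Replace each seed of the form $(s,e)$ by an endpoint of $e$. No active node becomes inactive, and all seeds now lie in $V(H)$. They meet every edge outside $M_i$ and every edge outside $M_j$, so they form a vertex cover of $H$.

Thus $\mathrm{OPT}=r$ if $F$ has a vertex cover of size at most $q$, and $\mathrm{OPT}=1$ otherwise. □

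*Proof of Theorem 1.* Fix any $c>0$. A ratio $\rho(r)=O(r^{1/(2(\log\log r)^c)})$ is $O(\sqrt r)$, so we can fix $r$ with $\rho(r)<r$. On the instances of Theorem 2, an algorithm with this ratio returns $S$ with $f(S)>1$ exactly when $\mathrm{OPT}=r$. If it runs in polynomial time, then P = NP, and in particular ETH fails. □

**Tightness.** Suppose that $h_i\le\min(k,|C_i|)$ for all $i$. Seeding $h_i$ members of the community with the largest benefit earns at least a $1/r$ share of the total benefit. On this class, therefore, ratio $r$ is achievable and no smaller ratio is, unless P = NP. The reduction takes time polynomial in $r$ and the size of $F$, so $r$ may also grow polynomially with $F$.

## IV. Hardness for Bounded Activation Threshold

The proof of Theorem 1 is complete. The instances in [1] have the further property that every threshold is 2, and we now recover the bound for that case. We state it without a hypothesis, so that it keeps its meaning when ETH fails.

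**Theorem 3.** *For every $\beta\ge1$ there is $c>0$ with the following property. Suppose a polynomial-time algorithm has ratio $O(r^{1/(\log\log r)^c})$ on plain IMC instances in which every community has two nodes and threshold 2. Then 3SAT with $m$ clauses can be decided in time $2^{O(m/\log^\beta m)}$.*

By the sparsification lemma [11], this conclusion contradicts ETH. It is also faster than the running time reported in [6] for the algorithms of [4], [5]. The proof uses one outside result, in the form stated in [3, Theorem 6].

**Theorem 4.** (Dinur [12]) *There are constants $a,d,\epsilon_0>0$ and a polynomial-time map from 3SAT formulas $\psi$ with $m$ clauses to 3SAT formulas $\varphi$ with $O(m\log^a m)$ clauses, in which each variable occurs in at most $d$ clauses, such that the following holds. If $\psi$ is satisfiable, so is $\varphi$. Otherwise every assignment falsifies at least an $\epsilon_0$ fraction of the clauses of $\varphi$.*

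Let $n=O(m\log^a m)$ be the number of variables occurring in $\varphi$. There are at least $n/3$ clauses, and each shares a variable with at most $3d$ clauses, itself included. Put $\epsilon=\epsilon_0/(9d)$. If $\psi$ is unsatisfiable, greedy selection gives:

$$\text{every assignment falsifies at least }\epsilon n\text{ clauses with pairwise disjoint variables.}\tag{1}$$

### A. The Construction

Fix an integer $1\le\ell<n$, and put $p=\ell/n$ and $k=\binom n\ell$. Let $L$ be the set of all $2n$ literals.

A set of literals is *forbidden* if it is $\{x,\neg x\}$ for a variable $x$, or if it consists of the negations of the literals of one clause. A *hub* is an $\ell$-subset of $L$ with no forbidden subset. Two hubs are *compatible* if neither contains the negation of a literal of the other.

If $\varphi$ is satisfiable, the $\ell$-subsets of the true literals of a satisfying assignment are $k$ pairwise compatible hubs. We may therefore assume that there are at least $k$ hubs, since otherwise $\varphi$ is unsatisfiable.

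The plain instance has budget $k$ and one node for each hub. For each ordered compatible pair $(u,v)$, including $u=v$, it has a community of two new nodes with threshold 2. One of these nodes receives an edge from $u$, and the other receives an edge from $v$.

As in Section III, a seed inside a community can be replaced by its hub without loss. So OPT is the largest number of ordered compatible pairs within a set of $k$ hubs. In particular, $\mathrm{OPT}=k^2$ if $\varphi$ is satisfiable.

### B. Counting Compatible Pairs

For $A\subseteq L$, let $N(A)$ be the number of hubs contained in $A$, and let

$$A^*=\{z\in L:\neg z\notin A\}.$$

Note that $|A|+|A^*|=2n$.

**Lemma 1.** *If (1) holds, then every $A\subseteq L$ satisfies*

$$N(A)\,N(A^*)\le (n+1)^2e^{-\epsilon p^3n}\,k^2 .$$

*Proof.* For each variable, either one of $A,A^*$ contains both of its literals, or $A$ and $A^*$ contain the same single literal of it. Choose an assignment that makes all literals of $A\cap A^*$ true, and take the clauses given by (1).

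Each of these clauses yields a forbidden set on its own variables that lies in $A$ or in $A^*$. If the clause has a variable $x$ of the first kind, take $\{x,\neg x\}$. Otherwise the negations of its literals all lie in $A$, and we take those. This gives at least $\epsilon n$ disjoint forbidden sets, each of size at most 3.

Form $X\subseteq A$ and $Y\subseteq A^*$ by keeping each element with probability $p$, using $2n$ independent coins. If both $X$ and $Y$ are hubs, then none of our forbidden sets was kept entirely on its side. Therefore

$$N(A)\,N(A^*)\,p^{2\ell}(1-p)^{2n-2\ell}=\Pr[X\text{ and }Y\text{ are hubs}]\le(1-p^3)^{\epsilon n}\le e^{-\epsilon p^3n}.$$

Finally, $k\,p^\ell(1-p)^{n-\ell}\ge1/(n+1)$, because $\ell$ is a most likely value of the binomial distribution with parameters $n$ and $p$. The lemma follows. □

The next step is the classical biclique count of Kővári, Sós and Turán [13], applied as in [3].

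**Lemma 2.** *Suppose that (1) holds and $(n+1)^2\le e^{\epsilon p^3n/2}$. With $t=\lceil6/(\epsilon p^3)\rceil$, we have $\mathrm{OPT}\le e^{-n/t^2}k^2$.*

*Proof.* Let $S$ be a set of $k$ hubs with $\delta k^2$ ordered compatible pairs. Draw $u_1,\dots,u_t,v_1,\dots,v_t$ from $S$ uniformly and independently. Let $P$ be the probability that every $u_i$ is compatible with every $v_j$.

By Jensen's inequality, $u_1$ is compatible with all the $v_j$ with probability at least $\delta^t$. Conditioning on the $v_j$ and applying Jensen's inequality again gives $P\ge\delta^{t^2}$.

When the event occurs, every $u_i$ is contained in $A=u_1\cup\dots\cup u_t$, and every $v_j$ is contained in $A^*$. A union bound over $A$, together with Lemma 1, gives

$$\delta^{t^2}\le P\le\sum_{A\subseteq L}\left(\frac{N(A)\,N(A^*)}{k^2}\right)^{t}\le4^n e^{-\epsilon p^3nt/2}\le 4^ne^{-3n}\le e^{-n}.$$

Hence $\delta\le e^{-n/t^2}$. □

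### C. Choice of Parameters

*Proof of Theorem 3.* Put $g=a+\beta+1$, $c=6g+1$ and $\ell=\lfloor n/\log^g n\rfloor$. We may assume that $n$ exceeds a large constant, since otherwise exhaustive search decides $\varphi$.

There are at most $(2n)^\ell$ hubs. Building the instance, running the algorithm and evaluating its output therefore take time

$$2^{O(\ell\log n)}\,\mathrm{poly}(m)=2^{O(m/\log^\beta m)}.$$

Since $p=\Theta(\log^{-g}n)$, the numerical condition of Lemma 2 holds and $t=O(\log^{3g}n)$. The satisfiable and unsatisfiable cases are thus separated by a factor of at least

$$e^{n/t^2}=2^{\Omega(n/\log^{6g}n)}.$$

Every hub is compatible with itself, so $n\le k\le r\le(2n)^{2\ell}\le2^n$. The function $x/\log^c x$ is increasing for large $x$, so the ratio of the algorithm is $O(2^{n/\log^c n})$. By the choice of $c$, this is smaller than $e^{n/t^2}$.

Consequently, the returned set has $f(S)>e^{-n/t^2}k^2$ exactly when $\psi$ is satisfiable. □

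The exponent $n/t^2$ has order $\ell^6/n^5$, whereas the longer analysis in [3] obtains order $\ell^4/n^3$. In Theorem 3 this affects only the unspecified constant $c$.

## V. Conclusion

The inapproximability theorem for IMC follows from Vertex Cover by an elementary reduction. The same reduction shows that, unless P = NP, the best ratio is exactly $r$ when the thresholds are limited only by the budget and the community sizes. For threshold 2, the earlier bound follows from Dinur's PCP theorem and two short counting lemmas. We leave open whether that bound for threshold 2 can also be based on P ≠ NP.
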